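# Polynomial-time Rates for Multivariate Varying-coefficient Models with Growing Tucker Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse Tucker decomposition reduces a multivariate varying-coefficient model along its predictors, coefficient functions and responses. We study the risk attainable in polynomial time when the sparsity and the three ranks grow at arbitrary polynomial speeds and no eigengap is assumed. The risk is governed by the parameter count plus one explicit maximum. It is attained, up to logarithms, by reducing the modes one at a time in increasing order of rank. This upper bound needs a well-conditioned design, low-order moments, and either a bounded signal-to-noise ratio or an explicit sample size condition. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves the rate by a power of the sample size $n$, provided $n\ge\min(p,s^2)Kq$. Here $s$ of the $p$ predictors are relevant, $q$ is the number of responses and $K$ is the optimal basis dimension. Under the same conjecture, the same formula gives the polynomial-time risk for the mean of a random tensor of any fixed order, with rank and sparsity constraints in every mode. With growing ranks, the additional term can exceed both the parameter count and the detection threshold by a polynomial factor.

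*Key words and phrases:* Computational lower bound; dimensionality reduction; hypergraphic planted clique; minimax rate; sparsity; Tucker rank.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) let the effect of each predictor change with an exposure variable. For a scalar response and sparse predictors, Klopp and Pensky (2015) obtained the minimax rates. With $p$ predictors and $q$ responses, the multivariate varying-coefficient model (MVCM) contains $pq$ unknown functions, and further structure is needed. Jiang et al. (2013) reduced the predictors to a few linear combinations. He et al. (2018) expressed all coefficients through a few principal functions, and Lian and Ma (2013) reduced the responses.

Zhang et al. (2024) identified these reductions with the three Tucker ranks of one tensor and imposed them together with sparsity. They proved an oracle inequality for the global minimizer of a nonconvex criterion. They also pointed out that their algorithm need not find this minimizer, and they left efficient rank selection open. How much of the benefit of the joint reduction can be obtained in polynomial time? An answer for the whole family must allow the ranks to grow at different speeds, since a mode that is reduced only slightly has a large rank.

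The tensor literature treats parts of this question. Zhang and Xia (2018), Zhang and Han (2019), Han et al. (2022) and Kumar et al. (2025) reach the statistical rate when singular values or eigengaps are large. Han et al. (2024) treat a functional mode under a signal strength condition, and Huang et al. (2026) give convex methods for modes with different structures. On the negative side, reductions from hypergraphic planted clique show that a weak rank-one signal is hard to find (Zhang and Xia, 2018; Brennan and Bresler, 2020; Luo and Zhang, 2022). The closest work is Lee and Wang (2023). For latent variable tensors of polylogarithmic approximate rank, they identify the square root of the number of entries as the polynomial-time squared error. Low-degree lower bounds with many components are known for tensor decomposition (Wein, 2023) and graphon estimation (Luo and Gao, 2024). These works do not give matching risk bounds for unequal, polynomially growing Tucker ranks.

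We give such bounds, in terms of the complexity $\Gamma$ defined in (2.4).

1. For the mean of a sparse Tucker tensor of any fixed order, observed $n\ge\Gamma$ times with bounded second moments, a polynomial-time estimator has risk $\Gamma/n$ up to logarithms. For polynomially large dimensions, this exponent is optimal under the hypergraphic planted clique conjecture (Theorem 1).
2. For the MVCM with a well-conditioned random design, the same method satisfies an oracle inequality without an eigengap or an initial estimate (Theorem 2). The ranks, sparsity and basis dimension can be selected from polylogarithmically many candidates (Corollary 1).
3. Over Hölder classes we obtain the minimax rate and, under the conjecture, the polynomial-time rate (Theorem 3). The upper bounds need a bounded signal-to-noise ratio or the sample size in (5.10). The computational lower bound needs $n\ge\min(p,s^2)Kq$.

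The estimator builds on the sequentially truncated higher-order SVD (Vannieuwenhoven et al., 2012) and on cross-sample Gram matrices (Xia et al., 2021). Its outer loop uses approximate projections (Hegde et al., 2015) and relaxed thresholding (Jain et al., 2014). The lower bound uses the Gaussianization and cloning of Ma and Wu (2015) and Brennan et al. (2018), followed by a hybrid argument that hides one hard instance among many simulated ones. What is new is the formula for $\Gamma$, and the fact that one ordering of the reductions pays at every stage only a cost that the lower bound shows to be unavoidable.

Section 2 defines the model and $\Gamma$. Sections 3 and 4 construct the estimator. Section 5 states the results, Section 6 works out examples, and Section 7 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2. Model

We observe $n$ independent copies of $(\boldsymbol y,\boldsymbol x,t)\in\mathbb R^q\times\mathbb R^p\times[0,1]$ with

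$$\boldsymbol y=F(t)^\top\boldsymbol x+\boldsymbol\epsilon. \tag{2.1}$$

The reduced model of Zhang et al. (2024) is

$$F(t)=\boldsymbol S\times_1\boldsymbol A\times_3\boldsymbol C\ \bar\times_2\ \boldsymbol\beta(t), \tag{2.2}$$

that is, $f_{jl}(t)=\sum_{a,b,c}S_{abc}A_{ja}\beta_b(t)C_{lc}$. The core $\boldsymbol S$ has size $R_1\times R_2\times R_3$, and $\boldsymbol A$ has at most $s$ nonzero rows. We take $R_1\le s\le p$ and $R_3\le q$.

The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. For functions, $\|F\|_2^2=\int_0^1\|F(t)\|^2dt$ and $\|F\|_\infty=\sup_t\|F(t)\|$.

It is convenient to treat all modes alike. Fix an order $d\ge2$. A *shape* is a list of integers $\mathfrak s=(p_i,s_i,r_i)_{i\le d}$ with $1\le r_i\le s_i\le p_i$. Let $\mathcal T(\mathfrak s)$ be the set of $p_1\times\cdots\times p_d$ tensors whose mode-$i$ unfolding has rank at most $r_i$ and at most $s_i$ nonzero rows, for every $i$. A shape is *admissible* if $r_i\le\prod_{j\ne i}r_j$ for all $i$. Any shape can be made admissible, without changing $\mathcal T(\mathfrak s)$, by lowering its largest rank to the product of the others if necessary.

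For an integer $m\ge1$, put

$$v_i(m)=\begin{cases}\max\{s_i,\ \min(p_i,\ s_i^2/m^2)\},& m\le r_i,\\ r_i,& m>r_i,\end{cases}\qquad V(m)=\prod_{i=1}^d v_i(m), \tag{2.3}$$

and define

$$\mathcal D=\prod_i r_i+\sum_i s_ir_i,\qquad \Psi=\max_{1\le m\le\max_i r_i}m\sqrt{V(m)},\qquad \Gamma=\mathcal D+\Psi. \tag{2.4}$$

Thus $\mathcal D$ is the parameter count. To interpret $\Psi$, consider a sum of $m$ rank-one tensors. If $m>r_i$, their mode-$i$ factors must share an $r_i$-dimensional space. If $m\le r_i$, the factors may be dense on $s_i$ coordinates, or each may be sparse and hidden among up to $(s_i/m)^2$ coordinates. We will show that each of the $m$ terms can conceal a squared norm of almost $\sqrt{V(m)}$ in unit noise.

## 3. Estimation

Divide $[0,1]$ into $J$ equal cells and fix an integer $\zeta\ge1$. Let $\boldsymbol b(t)\in\mathbb R^K$, $K=\zeta J$, collect the orthonormal Legendre polynomials of degree below $\zeta$ on each cell. Identify $G\in\mathbb R^{p\times K\times q}$ with the function $G(t)=G\,\bar\times_2\,\boldsymbol b(t)$. If $G^{[k]}$ is the block of coefficients in cell $k$, then

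$$\|G\|_2=\|G\|,\qquad \|G\|_\infty^2\le\zeta^2J\max_k\|G^{[k]}\|^2. \tag{3.5}$$

The relevant shapes have the form

$$\mathfrak s=\big((p,s,r_1),\ (K,K,r_2),\ (q,q,r_3)\big). \tag{3.6}$$

At a current value $G$, each observation gives a least squares score

$$X(G)=\boldsymbol x\otimes\boldsymbol b(t)\otimes\{\boldsymbol y-G(t)^\top\boldsymbol x\}. \tag{3.7}$$

We repeatedly estimate the mean of this score, move in that direction, and truncate. The mean score need not be sparse or of low rank, because the covariance of $\boldsymbol x$ is unknown and may depend on $t$. It is enough, however, to estimate its inner products with structured tensors.

We also consider the *mean problem*. There one observes $n$ copies of a random tensor $X$ with $\mathbb EX\in\mathcal T(\mathfrak s)$, and the score is $X(G)=X-G$.

## 4. Computation

We describe two operations on independent copies of a random tensor $X$. Each uses a fresh batch of copies and returns a linear map with orthonormal rows. That map is applied to all later copies. The integer $\lambda$ is a large constant. If fewer coordinates are available than an operation is allowed to keep, it keeps them all.

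### 4.1 Screening

To screen a set $I$ of modes, unfold $X$ so that its rows $X_j$ are indexed by tuples $j=(j_i)_{i\in I}$, and put $s_I=\prod_{i\in I}s_i$. Let $w\ge3$ be the smallest odd integer such that there are at most $2^w$ rows.

Split the batch into $w$ pairs of equal groups. For each pair, take the inner product of the two group means of $X_j$. Let $\omega_j$ be the positive part of the median of these $w$ numbers.

Let $\mathcal J$ contain the $\lambda s_I$ tuples with the largest $\omega_j$. In each mode $i\in I$, keep the $\lambda s_i$ indices $k$ with the largest totals $\sum_{j\in\mathcal J:\,j_i=k}\omega_j$.

### 4.2 Compression

For a random matrix $W$ with $a$ rows and an integer $n_1\ge a$, define a *trimmed mean* as follows. Let $T$ be the largest Frobenius norm among $\lceil n_1/a\rceil$ copies. Then average $W1\{\|W\|\le T\}$ over $n_1$ further copies.

To compress mode $i$, take the mode-$i$ unfolding. Transpose it if it has more rows than columns, so that its size is $a\times a'$ with $a\le a'$. Let $n_1$ be a quarter of the batch size, rounded down.

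Compute a trimmed mean $Y$ of this matrix $X$, and let the columns of $U$ be an orthonormal basis of the row space of $Y$. From new copies, compute a trimmed mean $Z$ of $XU$. Reduce the side of length $a$ to the span of the leading $\lambda r_i$ left singular vectors of $Z(YU)^\top$.

### 4.3 The Order of the Operations

**Algorithm 1 (sequential reduction).** Put $m_i=\lceil s_i/\sqrt{p_i}\rceil$, and split the copies into $2d+2$ equal batches.

1. Screen jointly all modes with $m_i=1$.
2. For $m=1,\dots,\max_ir_i$:
   - (a) If $m\ge2$, screen, one at a time, the modes with $m_i=m\le r_i$.
   - (b) Compress, one at a time, the modes with $r_i=m$. If the unfolding of mode $i$ had to be transposed, all other modes have now been merged into one. In that case, screen mode $i$ and go to Step 3.
3. Average a fresh batch of reduced copies. Return the image $\widehat M$ of this average under the adjoint of the accumulated map.

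Screening mode $i$ therefore takes the place in the order that a compression of rank $s_i/\sqrt{p_i}$ would take.

### 4.4 Summary

For an integer $\alpha$, let $\alpha\mathfrak s$ be the shape obtained by multiplying every $s_i$ and $r_i$ by $\alpha$ and capping at $p_i$. The map $\mathrm{Trunc}$ first keeps the $\alpha s_i$ largest slices in each mode in turn. It then replaces each unfolding in turn by its best approximation of rank $\alpha r_i$. Its output lies in $\mathcal T(\alpha\mathfrak s)$.

In the MVCM, suppose $\|F\|_\infty\le B$, let $\sigma$ be the noise level, and put $\ell=\log\{2npq(1+B/\sigma)\}$. The map $\mathrm{Clip}$ projects each block $G^{[k]}$ onto the ball of radius $2B/\sqrt J$. This multiplies mode 2 by a diagonal matrix, so it increases no rank or support. In the mean problem, $\mathrm{Clip}$ is the identity and $\ell=\log(2np_1\cdots p_d)$.

**Algorithm 2.** If $n<C_0\ell^3\Gamma$, return zero. Otherwise, split the sample into $\lceil C_1\ell\rceil$ equal parts and start from $G=0$. For each part:

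1. Run Algorithm 1, with shape $(\alpha+1)\mathfrak s$, on the scores $X(G)$.
2. Set $G\leftarrow\mathrm{Clip}\{\mathrm{Trunc}(G+\gamma\widehat M)\}$.

Return the last value of $G$.

The constants $\alpha,\lambda,\gamma,C_0,C_1$ are chosen in Section S.3. They depend only on $d$, $\zeta$ and the design constant $\kappa$ below. The running time is polynomial in $n$ and $p_1\cdots p_d$.

### 4.5 Tuning Parameters

On half of the sample, run Algorithm 2 for every shape (3.6) in which $J\le n$ is a power of two and each of $s,r_1,r_2,r_3$ is a power of two or its largest permitted value. Together with zero, this gives $O(\ell^5)$ candidates. Select the one with the smallest squared prediction error on the other half.

## 5. Theory

Constants $c,C$ depend only on $d,\zeta,\kappa$ and the smoothness $\tau$. As is customary in statistical reductions, we count real arithmetic, spectral decompositions and sampling from explicit one-dimensional densities as exact operations. Algorithms may be randomized and may depend on the problem parameters. An estimator of $F$ runs in polynomial time if it can be evaluated at any $t$ in polynomial time.

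The computational lower bounds use the following conjecture (see Luo and Zhang, 2022), in this model of computation and for every fixed uniformity.

**Conjecture HPC.** *Fix $h\ge3$ and $\delta_0>0$. Consider an $h$-uniform hypergraph on $N$ vertices whose hyperedges are present independently with probability $1/2$. Under the alternative, a clique is planted on a uniformly random set of $k_N\le N^{1/2-\delta_0}$ vertices. For every sequence of polynomial-size tests, the sum of the two error probabilities has lower limit at least $1/2$.*

We begin with the mean problem. Let $\mathcal P(\mathfrak s,\nu)$ be the set of laws with $\mathbb EX\in\mathcal T(\mathfrak s)$ and

$$\mathbb E\langle X,H\rangle^2\le\nu\|H\|^2\quad\text{for all }H. \tag{5.8}$$

The loss is squared Frobenius distance.

**Theorem 1.** *Let $\mathfrak s$ be admissible and $n\ge\Gamma$.*

*(a) The minimax risk over $\mathcal P(\mathfrak s,\nu)$ lies between $c\nu\mathcal D/n$ and $C\ell^3\nu\mathcal D/n$.*

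*(b) Algorithm 2 has maximum risk at most $C\ell^3\nu\Gamma/n$.*

*(c) Assume Conjecture HPC, and let the shape vary with $n$ subject to $p_1\cdots p_d\le n^{O(1)}$. For every $\delta>0$, every polynomial-time estimator has maximum risk at least $n^{-\delta}\nu\Gamma/n$ for all large $n$. This holds already over Gaussian laws with covariance $(\nu/2)I$.*

For the MVCM we need two assumptions.

**Assumption 1.** For some $\kappa\ge2$, the density of $t$ and the eigenvalues of $\Sigma(t)=\mathbb E(\boldsymbol x\boldsymbol x^\top\mid t)$ lie in $[\kappa^{-1},\kappa]$. Also, $\mathbb E\{(u^\top\boldsymbol x)^4\mid t\}\le\kappa^2$ for all unit vectors $u$.

**Assumption 2.** $\mathbb E(\boldsymbol\epsilon\mid\boldsymbol x,t)=0$ and $\mathbb E(\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid\boldsymbol x,t)\preceq\sigma^2I$.

The errors may be correlated, heteroscedastic and heavy-tailed. Under Assumption 1, the excess prediction risk of $\widehat F$ is equivalent to $\|\widehat F-F\|_2^2$. The next result does not assume (2.2).

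**Theorem 2.** *Suppose Assumptions 1–2 hold and $\|F\|_\infty\le B$. For every shape (3.6), the output $\widehat F$ of Algorithm 2 satisfies*

$$\mathbb E\|\widehat F-F\|_2^2\le C\inf_{G\in\mathcal T(\mathfrak s)}\|G-F\|_\infty^2+C\ell^3\frac{(\sigma^2+B^2)\Gamma}{n}. \tag{5.9}$$

*If $n\ge C\ell^3K\Gamma$, the term $B^2$ can be deleted. Both statements hold with $\mathcal D$ in place of $\Gamma$ for an estimator with unrestricted running time.*

**Corollary 1.** *Under the same assumptions, the polynomial-time estimator of Section 4.5 satisfies both bounds involving $\Gamma$ simultaneously for all shapes in which $J$ is a power of two, with an additional term $C\ell^5(\sigma^2+B^2)/n$.*

Now fix $\tau>0$, put $\iota=\lceil\tau\rceil-1$, and take $\zeta>\iota$. Let $\mathcal F$ be the set of functions (2.2) that satisfy

$$\max_{k\le\iota}\|F^{(k)}\|_\infty\le L,\qquad\|F^{(\iota)}(t)-F^{(\iota)}(t')\|\le L|t-t'|^{\tau-\iota}.$$

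For each integer $K\ge1$, let $\mathfrak s_K$ be the admissible version of (3.6) with ranks $R_1,\min(R_2,K),R_3$. Assume $\sigma^2\Gamma(\mathfrak s_1)/n\le L^2$. For $\mathcal A\in\{\mathcal D,\Gamma\}$, let $K_{\mathcal A}$ be the largest $K$ with $\sigma^2\mathcal A(\mathfrak s_K)/n\le L^2K^{-2\tau}$, and put

$$\rho_{\mathcal A}=\frac{\sigma^2\mathcal A(\mathfrak s_{K_{\mathcal A}})}{n}\asymp\min_{K\ge1}\Big\{L^2K^{-2\tau}+\frac{\sigma^2\mathcal A(\mathfrak s_K)}{n}\Big\}.$$

The upper bounds use the condition

$$L\le\kappa\sigma\qquad\text{or}\qquad n\ge C\ell^3K_{\mathcal A}\,\mathcal A(\mathfrak s_{K_{\mathcal A}}), \tag{5.10}$$

where $\ell$ is computed with $B=L$. Maximum risks are taken over $F\in\mathcal F$ and all laws satisfying Assumptions 1–2.

**Theorem 3.**

*(a) The minimax risk is at least $c\rho_{\mathcal D}$. If (5.10) holds for $\mathcal A=\mathcal D$, it is at most $C\ell^3\rho_{\mathcal D}$.*

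*(b) If (5.10) holds for $\mathcal A=\Gamma$, Algorithm 2 with $J=K_\Gamma+1$ has maximum risk at most $C\ell^3\rho_\Gamma$.*

*(c) Assume Conjecture HPC. Let $p,s,q,R_1,R_2,R_3,L,\sigma$ vary with $n$ subject to*

$$p\le n^{O(1)},\qquad n\ge\min(p,s^2)\,K_\Gamma\,q. \tag{5.11}$$

*For every $\delta>0$, every polynomial-time estimator has maximum risk at least $n^{-\delta}\rho_\Gamma$ for all large $n$.*

*Both lower bounds hold already for independent $t\sim\mathrm{Unif}[0,1]$, $\boldsymbol x\sim N(0,I)$ and $\boldsymbol\epsilon\sim N(0,\sigma^2I)$.*

At a given basis dimension, the sample size in (5.11) is smaller than the size $s^2q^2K^2+s^2qK\log p$ used by Zhang et al. (2024) for random designs.

## 6. Examples

Statements of computational optimality in this section are subject to the hypotheses of Theorems 1 and 3.

### 6.1 Unequal Ranks

Take a dense $P\times P\times P$ tensor with admissible ranks $r_1\le r_2\le r_3$. The maximum in (2.4) occurs at one of the ranks, and $r_3\sqrt{r_1r_2P}\le\mathcal D$. Hence

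$$\Gamma\asymp r_1r_2r_3+r_3P+r_1P^{3/2}+r_2\sqrt{r_1}\,P.$$

The familiar term $P^{3/2}$ is multiplied by the *smallest* rank, and the second reduction contributes a further term. For ranks $(P^{0.2},P^{0.8},P^{0.8})$, that further term dominates: $\mathcal D\asymp P^{1.8}$ and $\Gamma\asymp P^{1.9}$. In unit Gaussian noise, a chi-squared test already detects any signal of squared norm much larger than $P^{3/2}$. The hard signals here are therefore easy to detect.

For equal ranks $r$, we have $\Gamma\asymp\mathcal D$ exactly when $r\gtrsim P^{3/4}$. For ranks $(1,r,r)$, this happens exactly when $r\gtrsim P^{1/2}$.

### 6.2 Nonparametric Rates

Let $L=\sigma=1$ and $R_1=R_2=R_3=R\le K_\Gamma$. Then

$$\rho_{\mathcal D}\asymp\frac{R^3+R(s+q)}{n}+\Big(\frac Rn\Big)^{\frac{2\tau}{2\tau+1}},\qquad \rho_\Gamma\asymp\rho_{\mathcal D}+\Big[\frac{\sqrt q\,\{R\sqrt s+\min(s,R\sqrt p)\}}{n}\Big]^{\frac{4\tau}{4\tau+1}}.$$

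The last exponent is the one familiar from nonparametric testing (Ingster and Suslina, 2003), but its coefficient grows with the rank. For instance, take $\tau=1$, $p=s=q\asymp n^{1/3}$ and $R\asymp n^{1/6}$. Then $K_\Gamma\asymp n^{1/5}$, and (5.10) and (5.11) hold. The minimax rate is $n^{-1/2}$, and the polynomial-time rate is $n^{-2/5}$.

### 6.3 Earlier Models

Let $p\ge s^2$, and reduce only one mode to a bounded rank. Reducing the predictors, the coefficient functions or the responses gives $\mathcal D\asymp s+Kq$, $sq+K$ or $sK+q$, respectively. In all three cases, $\Gamma\asymp\mathcal D+s\sqrt{Kq}$.

For bounded ranks and $\sigma\asymp1$, the scaling of Zhang et al. (2024) corresponds to $L^2\asymp sq$. Their nonparametric term is $sq^{1/(2\tau+1)}n^{-2\tau/(2\tau+1)}$, up to logarithms. The corresponding term of $\rho_{\mathcal D}$ is smaller by the factor $s^{2\tau/(2\tau+1)}$.

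## 7. Discussion

Under Conjecture HPC and the stated sample size conditions, no efficient method for imposing the reductions jointly improves by a polynomial factor on applying them in the order of Algorithm 1. The additional gain of exhaustive search is the difference between $\Gamma$ and $\mathcal D$.

Three limitations remain. First, the computational lower bound for the MVCM does not cover $n<\min(p,s^2)K_\Gamma q$, where the covariance of the responses may carry further information. Second, $\mathcal F$ bounds the smoothness of the coefficient functions. A uniform smoothness bound on the *normalized* principal functions defines a smaller class, for which we do not claim the same lower bound. Third, the sample splitting and large constants in Algorithm 2 serve the proofs, and we have not studied its numerical performance.

# Supplementary Material

## S.1 Preliminary Lemmas

**Lemma S.1.** *If every entry of the shape $\mathfrak s'$ is at most $g$ times the corresponding entry of $\mathfrak s$, for an integer $g\ge1$, then $\mathcal D(\mathfrak s')\le g^{d}\mathcal D(\mathfrak s)$ and $\Psi(\mathfrak s')\le g^{d+1}\Psi(\mathfrak s)$.*

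*Proof.* The first claim is immediate. Given $m'\le\max r_i'$, let $m=\lceil m'/g\rceil\le\max r_i$. If $m'\le r_i'$, then $m\le r_i$ and $m\le m'$, so $v_i'(m')\le g^2v_i(m)$. If $m'>r_i'$, then $v_i'(m')=r_i'\le gr_i\le gv_i(m)$. Finally, $m'\le gm$. ∎

**Lemma S.2.** *Let $w\ge3$ be odd. For each of at most $2^w$ numbers $\theta_j$, let $\widehat\theta_j$ be the median of $w$ independent unbiased estimates with standard deviation at most $\sigma_j$. Then $|\widehat\theta_j-\theta_j|\le\xi\sigma_j$ for all $j$, where $\mathbb E\xi^2\le C$.*

*Proof.* If a median errs by more than $u\sigma_j$, at least half of its estimates do. By Chebyshev's inequality, this has probability at most $2^wu^{-w}$. A union bound gives $\mathbb P(\xi>u)\le(4/u)^3$ for $u\ge4$. ∎

**Lemma S.3.** *Let the $a\times a'$ random matrix $W$ satisfy (5.8). Its trimmed mean has error $N$ with*

$$\mathbb E\|N\|_{\rm op}^2\le C\log^2(a+a')\,\frac{\nu(a+a')}{n_1}.$$

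*For any fixed matrix $M$ with $a'$ columns, $\mathbb E\|MN^\top\|^2\le2\nu a\|M\|^2/n_1$.*

*Proof.* Put $k=\lceil n_1/a\rceil\le2n_1/a$ and $\pi=\mathbb P(\|W\|>T\mid T)$. Exchangeability gives $\mathbb E\pi\le1/(k+1)\le a/n_1$. Also, $\mathbb ET^2\le k\,\mathbb E\|W\|^2\le2n_1\nu a'$. By (5.8) and the Cauchy–Schwarz inequality, the bias given $T$ has squared Frobenius norm at most $\nu\pi$.

For the centered part we use Theorem I of Tropp (2016). It states that a sum $S=\sum_lS_l$ of independent centered $a\times a'$ matrices satisfies

$$\mathbb E\|S\|_{\rm op}^2\le C\log(a+a')\max\{\|\mathbb ESS^\top\|_{\rm op},\|\mathbb ES^\top S\|_{\rm op}\}+C\log^2(a+a')\,\mathbb E\max_l\|S_l\|_{\rm op}^2.$$

By (5.8), $\mathbb EWW^\top\preceq\nu a'I$ and $\mathbb EW^\top W\preceq\nu aI$. Trimming and centering preserve these bounds, and $\|S_l\|_{\rm op}\le2T/n_1$. Applying the inequality given $T$ and averaging proves the first claim.

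For the second, (5.8) applied to each entry gives $\mathbb E\|MW^\top\|^2\le\nu a\|M\|^2$. The variance and the squared bias thus each contribute at most $\nu a\|M\|^2/n_1$. ∎

## S.2 Analysis of Algorithm 1

In this section $X$ satisfies (5.8) and has mean $M$. For an operation on a batch of size $n_b$, let $P$ be the orthogonal projector onto the subspace that it keeps.

**Lemma S.4.** *Screen the modes in $I$ with $n_b\ge2w$, and suppose the unfolding has $a'$ columns. Let $\Delta$ range over tensors with $\|\Delta\|\le1$ and at most $s_i$ nonzero slices in each mode $i\in I$. Then*

$$\mathbb E\sup_\Delta\langle M-PM,\Delta\rangle^2\le\frac{3(d+1)}{\lambda}\|M\|^2+C\ell\,\frac{\nu s_I\sqrt{a'}}{n_b}.$$

*Proof.* Let $n_1=\lfloor n_b/(2w)\rfloor$. Each inner product for row $j$ has mean $\|M_j\|^2$ and variance at most $2\nu\|M_j\|^2/n_1+\nu^2a'/n_1^2$. By Lemma S.2, for all $j$,

$$\big|\omega_j-\|M_j\|^2\big|\le\tfrac12\|M_j\|^2+e,\qquad e=\frac{\nu(\xi^2+\xi\sqrt{a'})}{n_1}.$$

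Hence $\|M_j\|^2\le2\omega_j+2e$, and $\Omega=\sum_{j\in\mathcal J}\omega_j\le\frac32\|M\|^2+\lambda s_Ie$.

The nonzero rows of $\Delta$ lie in a product set with sides at most $s_i$. We bound the total weight of the discarded tuples in this set. A tuple outside $\mathcal J$ has weight at most $\Omega/(\lambda s_I)$, so such tuples contribute at most $\Omega/\lambda$. A discarded index in mode $i$ has total weight at most $\Omega/(\lambda s_i)$ within $\mathcal J$, so each mode contributes at most $\Omega/\lambda$ more.

The sum of $\|M_j\|^2$ over these tuples is therefore at most $2(d+1)\Omega/\lambda+2s_Ie$. Apply the Cauchy–Schwarz inequality and take expectations. ∎

**Lemma S.5.** *Compress an $a\times a'$ unfolding with rank parameter $r$, where $a\le a'$ and $n_b\ge4a$. Let $\Delta$ range over matrices with $\|\Delta\|\le1$ and rank at most $r$. Then*

$$\mathbb E\sup_\Delta\langle M-PM,\Delta\rangle^2\le\frac3\lambda\|M\|^2+C\lambda\ell^2\,\frac{\nu r\sqrt{aa'}}{n_b}.$$

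*Proof.* We may assume $k=\lambda r<a$. Write $Y=M+N_1$ and $Z=MU+N_2$. Since $YUU^\top=Y$,

$$S:=Z(YU)^\top=MM^\top+E_1+E_2,$$

where $E_1=MN_1^\top+N_2U^\top M^\top$ and $E_2=N_2U^\top N_1^\top$.

Given $Y$, the matrix $XU$ satisfies (5.8) and has at most $a$ columns. Lemma S.3 therefore gives

$$\mathbb E\|E_1\|\le C\ell\|M\|\sqrt{\nu a/n_b},\qquad \mathbb E\|E_2\|_{\rm op}\le C\ell^2\nu\sqrt{aa'}/n_b. \tag{S.1}$$

Let $\varsigma_j$ denote the $j$-th singular value, and take $j=\lfloor k/2\rfloor+1$. By Weyl's inequality,

$$\varsigma_{k+1}(S)\le\varsigma_j(MM^\top)+\varsigma_j(E_1)+\|E_2\|_{\rm op}\le\frac{2\|M\|^2}{k}+\sqrt{\frac2k}\,\|E_1\|+\|E_2\|_{\rm op}.$$

Let $Q$ project onto the column space of $(I-P)\Delta$. It has rank at most $r$, and $QP=0$. Consequently,

$$\begin{aligned}\langle M-PM,\Delta\rangle^2&\le\|QM\|^2=\mathrm{tr}\{Q(S-E_1-E_2)\}\\&\le r\varsigma_{k+1}(S)+\sqrt r\,\|E_1\|+r\|E_2\|_{\rm op}\\&\le2\|M\|^2/\lambda+3\sqrt r\,\|E_1\|+2r\|E_2\|_{\rm op}.\end{aligned}$$

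Now use (S.1), the inequality $xy\le x^2/\lambda+\lambda y^2$, and $a\le\sqrt{aa'}$. ∎

**Proposition S.1.** *Run Algorithm 1 with shape $\mathfrak s$ on $n_0\ge C_\lambda\ell\Gamma$ copies, and put $\chi^2=C_\lambda\ell^2\nu\Gamma/n_0$. For every $\Delta\in\mathcal T(\mathfrak s)$,*

$$\mathbb E\|\widehat M\|^2\le2\|M\|^2+\chi^2,\qquad \mathbb E|\langle\widehat M-M,\Delta\rangle|\le\big(C\lambda^{-1/2}\|M\|+\chi\big)\|\Delta\|, \tag{S.2}$$

*where $C$ does not depend on $\lambda$. A procedure with unrestricted running time achieves the same with $\mathcal D$ in place of $\Gamma$.*

*Proof.* Let $\Pi_j$ be the accumulated map after $j$ operations, and let $\Pi$ be the final one. These maps have orthonormal rows, so they preserve (5.8) and increase no norm. The tensor $\Pi_{j-1}\Delta$ has the rank or sparsity needed by operation $j$. Indeed, acting on other modes does not increase the rank or support of a given mode, and no mode is screened after it has been rotated. Moreover,

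$$\langle M,\Delta\rangle-\langle\Pi M,\Pi\Delta\rangle=\sum_j\langle(I-P_j)\Pi_{j-1}M,\ \Pi_{j-1}\Delta\rangle.$$

We apply Lemmas S.4 and S.5 to each term, conditionally on the earlier batches. It remains to bound the costs $s_I\sqrt{a'}$ and $r\sqrt{aa'}$ by $C_\lambda\Gamma$.

In Step 1, $v_i(1)=s_i^2$ for the screened modes and $v_i(1)=p_i$ for the others. The cost is thus $\sqrt{V(1)}$.

During round $m$ of Step 2, until modes are merged, the current length of each mode $i$ is at most $4\lambda v_i(m)$. There are three cases.

- If $r_i<m$, the mode has been compressed and has length at most $\lambda r_i$.
- If $r_i\ge m$ and the mode has been screened, its length is at most $\lambda s_i$.
- Otherwise $m_i\ge\max(m,2)$. Then $s_i/\sqrt{p_i}>m_i-1\ge m/2$, so $p_i\le4v_i(m)$.

A compression in round $m$ costs $m$ times the square root of the current number of entries. A screening in Step 2(a) costs no more, since $s_i\le m\sqrt{p_i}$. Both costs are at most $C_\lambda m\sqrt{V(m)}\le C_\lambda\Psi$. This also shows $a\le C_\lambda\Psi$, so the batches are large enough. A final screening after a transposed compression costs at most $s_i\sqrt{\lambda r_i}\le C_\lambda\mathcal D$.

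The final space has dimension at most $\lambda^d\prod_i r_i$ or $\lambda^2s_ir_i$. The average in Step 3 is conditionally unbiased for $\Pi M$, with total variance at most $C_\lambda\nu\mathcal D/n_0$. This proves (S.2).

For the unrestricted procedure we use medians of means (see Lugosi and Mendelson, 2019). Put $\eta=\lambda^{-1/2}$. For fixed supports, the unit tensors of $\mathcal T(\mathfrak s)$ have an $\eta$-net of size at most $\{3(d+1)/\eta\}^{\mathcal D}$ (Rauhut et al., 2017, Lemma 2). A union over supports gives a net $\mathcal N$ with $\log|\mathcal N|\le C_\lambda\ell\mathcal D$.

Estimate each $\langle M,\Theta\rangle$, $\Theta\in\mathcal N$, by a median of means $\widehat\theta_\Theta$. By Lemma S.2, the largest error $e$ has $\mathbb Ee^2\le C_\lambda\ell\nu\mathcal D/n_0$. Let $\widehat M$ minimize

$$\max_{\Theta\in\mathcal N}|\langle H,\Theta\rangle-\widehat\theta_\Theta|+\eta\|H\|$$

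over all tensors $H$. Comparison with $H=M$ gives $\|\widehat M\|\le\|M\|+e/\eta$ and $|\langle\widehat M-M,\Theta\rangle|\le2e+\eta\|M\|$. Hence $|\langle\widehat M-M,\Delta\rangle|\le3e+3\eta\|M\|$ for all unit $\Delta\in\mathcal T(\mathfrak s)$. ∎

## S.3 Proofs of the Upper Bounds

**Lemma S.6.** *If $G_*\in\mathcal T(\mathfrak s)$ and $\alpha\ge2$, then for every tensor $W$,*

$$\|\mathrm{Trunc}(W)-G_*\|^2\le\big(1+4/\sqrt{\alpha-1}\big)^{2d}\|W-G_*\|^2.$$

*Proof.* Consider one rank truncation $W\mapsto PW$, with true rank at most $r$. Put $E=W-G_*$ and $R=W-PW$. Then

$$\|PW-G_*\|^2=\|E\|^2-\|R\|^2+2\langle(I-P)G_*,R\rangle.$$

Best approximation gives $\|R\|\le\|E\|$, so $\|(I-P)G_*\|\le2\|E\|$. Weyl's inequality gives $\|R\|_{\rm op}\le\|E\|/\sqrt{(\alpha-1)r}$. Since $(I-P)G_*$ has rank at most $r$, the inner product is at most $2\|E\|^2/\sqrt{\alpha-1}$.

For a slice truncation, the same argument applies with ordered row norms in place of singular values. There are $2d$ truncations in all. ∎

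**Proposition S.2.** *Let $G_*\in\mathcal T(\mathfrak s)$ be fixed by $\mathrm{Clip}$, and put $\bar\kappa=\kappa^2$. Suppose that at every possible iterate $G$, with $\Delta=G_*-G$:*

- *$\mathbb EX(G)=\Lambda\Delta+z$, where $\bar\kappa^{-1}I\preceq\Lambda\preceq\bar\kappa I$ and $\|z\|\le z_0$;*
- *$X(G)$ satisfies (5.8) with $\nu=\nu_0+\nu_1\|\Delta\|^2$.*

*If $n\ge C\ell^3(1+\nu_1)\Gamma$, the output of Algorithm 2 satisfies*

$$\mathbb E\|\widehat G-G_*\|^2\le e^{-2\ell}\|G_*\|^2+Cz_0^2+C\ell^3\nu_0\Gamma/n.$$

*With the unrestricted procedure, $\Gamma$ can be replaced by $\mathcal D$ throughout.*

*Proof.* Condition on the current iterate. We have $\Delta\in\mathcal T((\alpha+1)\mathfrak s)$, and by Lemma S.1 this larger shape changes $\Gamma$ by a constant factor. For $\lambda$ large in terms of $d$ and $\kappa$, (S.2) gives

$$\mathbb E\langle\widehat M,\Delta\rangle\ge\frac{\|\Delta\|^2}{2\bar\kappa}-C(z_0^2+\chi^2),\qquad \mathbb E\|\widehat M\|^2\le4\bar\kappa^2\|\Delta\|^2+4z_0^2+\chi^2.$$

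With $\gamma=1/(8\bar\kappa^3)$, it follows that

$$\mathbb E\|\Delta-\gamma\widehat M\|^2\le\Big(1-\frac1{16\bar\kappa^4}\Big)\|\Delta\|^2+C(z_0^2+\chi^2).$$

By Lemma S.6, a large constant $\alpha$ keeps the contraction factor below $1-1/(32\bar\kappa^4)$ after truncation. Clipping is a projection onto a convex set containing $G_*$, so it does not increase the error.

Here $\chi^2\le C\ell^3(\nu_0+\nu_1\|\Delta\|^2)\Gamma/n$. The sample size condition absorbs the term in $\nu_1$ and leaves a contraction factor of at most $1-1/(64\bar\kappa^4)$. Take $C_1=128\bar\kappa^4$ and sum the geometric series. ∎

**Upper bounds in Theorem 1.** Take $G_*=\mathbb EX$, $\kappa=2$, $\Lambda=I$, $z_0=0$, $\nu_0=\nu$ and $\nu_1=1$. By (5.8), $\|G_*\|^2\le\nu$, so Proposition S.2 gives the claims. When its sample size condition fails, the zero estimator satisfies them. ∎

**Proof of Theorem 2.** Let $G_*$ attain the infimum in (5.9), and call that infimum $A_*$. Comparison with zero gives $\|G_*\|_\infty\le2B$, so $\mathrm{Clip}$ fixes $G_*$. For $D=F-G$,

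$$\langle X(G),H\rangle=\boldsymbol x^\top H(t)D(t)^\top\boldsymbol x+\boldsymbol x^\top H(t)\boldsymbol\epsilon.$$

Its mean is $\mathbb E\,\mathrm{tr}\{H(t)^\top\Sigma(t)D(t)\}$. The first hypothesis of Proposition S.2 therefore holds with $z_0^2\le CA_*$.

For any matrix $W$, its singular value decomposition and Assumption 1 give $\mathbb E\{(\boldsymbol x^\top W\boldsymbol x)^2\mid t\}\le\kappa^2\|W\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm. Since $\|HD^\top\|_*\le\|H\|\|D\|$, the score satisfies (5.8) with

$$\nu=C(\sigma^2+\|F-G\|_\infty^2).$$

By (3.5) and clipping, this is at most $C(\sigma^2+B^2)$. Proposition S.2 with $\nu_1=0$ gives (5.9), because $e^{-2\ell}\|G_*\|^2\le\sigma^2/n$. If $n<C_0\ell^3\Gamma$, the zero estimator satisfies (5.9).

By (3.5), we also have $\nu\le C(\sigma^2+A_*+K\|\Delta\|^2)$. When $n\ge C\ell^3K\Gamma$, we may take $\nu_0=C(\sigma^2+A_*)$ and $\nu_1=CK$, which removes $B^2$. The unrestricted case is identical. ∎

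**Proof of Corollary 1.** Rounding the sparsity and ranks up to the grid enlarges $\mathcal T(\mathfrak s)$ and changes $\Gamma$ by a constant factor. Shapes with $J>n$ are covered by the zero candidate.

Condition on the first half of the sample. For a candidate $G$, put

$$Z_G=\|\boldsymbol y-G(t)^\top\boldsymbol x\|^2-\|\boldsymbol\epsilon\|^2,\qquad e_G=\mathbb EZ_G\asymp\|G-F\|_2^2.$$

The preceding moment bounds give $\mathrm{Var}(Z_G)\le C(\sigma^2+B^2)e_G$. Let $\bar Z_G$ be the validation average, and let $\xi=\sum_G(\bar Z_G-e_G)^2/e_G$, omitting terms with $e_G=0$. Then $\mathbb E\xi\le C\ell^5(\sigma^2+B^2)/n$ and $|\bar Z_G-e_G|\le(e_G+\xi)/2$. The selected candidate thus has excess risk at most $3\min_Ge_G+2\xi$. ∎

**Upper bounds in Theorem 3.** Take $J=K_{\mathcal A}+1$, and replace each entry of $F$ by its Taylor polynomial on each cell. The same linear map acts on all entries, so the result lies in $\mathcal T(\mathfrak s_{\zeta J})$. Its squared uniform error is at most $CL^2J^{-2\tau}$. Maximality of $K_{\mathcal A}$ and Lemma S.1 give

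$$L^2J^{-2\tau}<\sigma^2\mathcal A(\mathfrak s_J)/n\le\sigma^2\mathcal A(\mathfrak s_{\zeta J})/n\le C\rho_{\mathcal A}.$$

Now apply Theorem 2 with shape $\mathfrak s_{\zeta J}$. The same display, with monotonicity of $\mathcal A(\mathfrak s_K)$ in $K$, proves the equivalence in the definition of $\rho_{\mathcal A}$. ∎

## S.4 Proofs of the Statistical Lower Bounds

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose the parameter set contains a hypercube with $k$ orthonormal directions and coordinates $\pm a$. If neighboring laws have Kullback–Leibler divergence at most 1, the minimax squared error is at least $cka^2$.

**Theorem 1(a).** The set $\mathcal T(\mathfrak s)$ contains all tensors supported on $\prod_i[r_i]$. By admissibility, we can also choose $r_i$ tuples from $\prod_{j\ne i}[r_j]$, and $\mathcal T(\mathfrak s)$ contains all tensors supported on $[s_i]$ times these tuples. It thus contains a coordinate subspace of dimension between $\mathcal D/(d+1)$ and $\mathcal D$.

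Take $X\sim N(M,\nu I/2)$, with coordinates of $M$ equal to $\pm\frac12\sqrt{\nu/n}$ in this subspace. Since $\mathcal D\le n$, (5.8) holds. Neighboring samples have divergence 1, and the bound follows. ∎

**Theorem 3(a).** Fix a smooth function $\phi$ supported in $(0,1)$ with $\int\phi^2=1$. At resolution $K'$, put $\phi_k(t)=\sqrt{K'}\phi(K't-k+1)$. These functions are orthonormal and have disjoint supports. Hence $\sum_kF_k\phi_k$ satisfies the smoothness conditions of $\mathcal F$ whenever

$$C(K')^{2\tau+1}\max_k\|F_k\|^2\le L^2. \tag{S.3}$$

Let $K=K_{\mathcal D}$, and let $r_i$ be the ranks of $\mathfrak s_K$. Consider four sets of coordinates:

- $[r_1]\times[r_2]\times[r_3]$, with $K'=r_2$;
- $r_2$ fixed pairs from $[r_1]\times[r_3]$, combined with every mode-2 index, with $K'=K$;
- $[s]\times[K']\times[\lfloor r_1/K'\rfloor]$, with $K'=\min(r_1,r_2)$;
- $[\lfloor r_3/K'\rfloor]\times[K']\times[q]$, with $K'=\min(r_2,r_3)$.

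Each spans a subspace of $\mathcal T(\mathfrak s_K)$ and is spread evenly over $K'\le K$ indices of mode 2. The largest has size between $\mathcal D/8$ and $\mathcal D$. Give its coordinates the values $\pm c\sigma/\sqrt n$ in the basis $(\phi_k)$.

The left side of (S.3) is then at most $Cc^2K^{2\tau}\sigma^2\mathcal D/n$, which is at most $L^2$ for small $c$. In the Gaussian model, neighboring samples have divergence $2c^2$. Assouad's lemma gives the claim. ∎

## S.5 Proofs of the Computational Lower Bounds

Suppose that Theorem 1(c) or Theorem 3(c) fails along a subsequence, for some $\delta>0$. In the second case, use the shape $\mathfrak s_{K_\Gamma}$. Note that $K_\Gamma\le K_{\mathcal D}$, so $\rho_{\mathcal D}\ge\sigma^2\mathcal D(\mathfrak s_{K_\Gamma})/n$. By Section S.4, we may then assume $\Gamma>n^{\delta/2}\mathcal D$, and so $\Psi\ge\Gamma/2$. We construct a test that contradicts Conjecture HPC.

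### S.5.1 The Hard Ensemble

Let $m$ attain the maximum in (2.4), and write $V=V(m)$. Since $\mathcal D\ge m^2$, we have $\sqrt V\ge mn^{\delta/2}/2$.

Put $N=\lceil n^{\delta/(10d)}\rceil$. Let $D_i=N^{h_i}$ be the largest power of $N$ not exceeding $v_i(m)$, and let $h=\sum_ih_i$. Then $N^h\le V<N^{h+d}$. The $h_i$ are bounded, so we pass to a subsequence on which they are constant and $N$ is strictly increasing.

Define

$$k=N^{1/2-1/h},\qquad\mu=1/\log N,\qquad\mathcal E=\mu^2k^h=\mu^2N^{h/2-1}.$$

For large $n$, we have $h\ge3$ and

$$n^{-\delta/5}\sqrt V\le\mathcal E\le\sqrt V/N,\qquad \mathcal E/m\to\infty,\qquad m^2/N^h\to0. \tag{S.4}$$

In particular, $n^{-\delta/5}\Gamma/2\le m\mathcal E\le\Gamma/N$.

Take an $h$-uniform instance on $hN$ vertices, with clique size $\lfloor hk\rfloor$. This lies in the range of the conjecture. Split the vertices into $h$ equal parts, and keep the hyperedges with one vertex in each part. Under the alternative, the resulting $N\times\cdots\times N$ array equals 1 on a product set $S_1\times\cdots\times S_h$. All its other entries are fair coins. By Hoeffding's inequality for sampling without replacement, every $|S_j|$ is $k+O(k^{3/4})$, except with probability $O(e^{-c\sqrt k})$.

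Let $\varphi_a$ be the $N(a,1)$ density. Replace each 1 by a draw from $\varphi_{\sqrt2\mu}$, and each 0 by a draw from the normalized positive part of $2\varphi_0-\varphi_{\sqrt2\mu}$. The negative part is supported beyond $(\log2)/(\sqrt2\mu)$ and has mass $O(e^{-c\log^2N})$. Up to total variation $o(1)$, we thus obtain standard Gaussian noise, with added mean $\sqrt2\mu$ on the product set under the alternative.

Group the $h$ modes into $d$ modes of lengths $D_1,\dots,D_d$. In each mode with $s_i<p_i$, multiply the coordinates by independent random signs. In each mode with $s_i=p_i$, apply an independent Haar orthogonal matrix. Finally, add and subtract an independent standard Gaussian tensor and divide by $\sqrt2$. Up to total variation $o(1)$, this yields

$$Y_1=G_1+Z_1,\qquad Y_2=G_1+Z_2,$$

where $Z_1,Z_2$ are independent standard Gaussian tensors, independent of $G_1$. Under the null, $G_1=0$. Under the alternative, $G_1$ is a random rank-one tensor, which we call a *spike*. Given the sizes $|S_j|$, its factors are independent, symmetric and isotropic.

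Generate independent spikes $G_2,\dots,G_m$ from the same law, and put $G=\sum_{j\le m}G_j$, padded with zeros. Under the alternative, the following two facts hold with probability tending to one.

First, $G\in\mathcal T(\mathfrak s)$. If $m>r_i$, then $D_i\le r_i\le s_i$. If $m\le r_i$, the mode-$i$ rank is at most $m$, and there are two cases for the support. Either $D_i\le s_i$, or $s_i<D_i\le s_i^2/m^2$. In the second case no Haar matrix was applied, so each spike uses at most $(2k)^{h_i}\le\sqrt{D_i}\le s_i/m$ indices.

Second, the Gram matrix $\mathbb G=(\langle G_j,G_{j'}\rangle)$ satisfies

$$\|\mathbb G-\mathcal EI\|_{\rm op}=o(\mathcal E). \tag{S.5}$$

Indeed, its diagonal entries are $(1+o(1))\mathcal E$ uniformly. Given typical sizes, isotropy bounds the expected sum of its squared off-diagonal entries by $2m^2\mathcal E^2/N^h=o(\mathcal E^2)$.

### S.5.2 From Estimating the Sum to Detecting One Spike

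**Lemma S.7.** *Suppose $\widehat G$ is computed in polynomial time from $Y_1,G_2,\dots,G_m$. Suppose that, under the alternative, the law of $(G_1,\dots,G_m,\widehat G)$ is within total variation $o(1)$ of a law under which:*

- *the $G_j$ are independent spikes;*
- *the conditional law of $\widehat G$ depends on them only through $G$;*
- *$\|\widehat G-G\|^2=o_P(m\mathcal E)$.*

*Then Conjecture HPC is false.*

*Proof.* Work first under the approximating law. By (S.5), with probability tending to one,

$$\sum_j\langle\widehat G-G,G_j\rangle^2\le2\mathcal E\|\widehat G-G\|^2,\qquad\sum_j(\langle G,G_j\rangle-\mathcal E)^2\le m\|\mathbb G-\mathcal EI\|_{\rm op}^2.$$

Both right sides are $o_P(m\mathcal E^2)$. The fraction of indices $j$ with $\langle\widehat G,G_j\rangle<\mathcal E/2$ therefore tends to zero in probability. By exchangeability, its expectation equals $\mathbb P(\langle\widehat G,G_1\rangle<\mathcal E/2)$.

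Thus, with probability tending to one, $\langle\widehat G,G_1\rangle\ge\mathcal E/2$ and $\|\widehat G\|^2\le4m\mathcal E$. The same then holds under the actual law.

Consider the statistic $\langle\widehat G,Y_2\rangle/\|\widehat G\|$, set to zero if $\widehat G=0$. The noise $Z_2$ is independent of $(\widehat G,G_1)$. Under the null, the statistic is therefore $O_P(1)$. Under the alternative, it is at least $\frac14\sqrt{\mathcal E/m}-O_P(1)$. By (S.4), rejecting above $\frac18\sqrt{\mathcal E/m}$ makes both error probabilities tend to zero. ∎

**Proof of Theorem 1(c).** Pad $Y_1+\sum_{j\ge2}G_j$ with independent standard Gaussian entries, and call the result $Y$. Draw standard Gaussian tensors $W_1,\dots,W_n$, with average $\bar W$, and set

$$X_l=\sqrt{\nu/2}\,\big(Y/\sqrt n+W_l-\bar W\big).$$

Given the spikes, the $X_l$ are independent Gaussian tensors with mean $\sqrt{\nu/(2n)}\,G$ and covariance $(\nu/2)I$. With probability tending to one, $\|G\|^2\le2m\mathcal E\le2\Gamma/N\le n$, so their law belongs to $\mathcal P(\mathfrak s,\nu)$.

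Apply the assumed estimator and multiply by $\sqrt{2n/\nu}$. This gives $\|\widehat G-G\|^2=O_P(n^{-\delta}\Gamma)=o_P(m\mathcal E)$, and Lemma S.7 applies. ∎

### S.5.3 Proof of Theorem 3(c)

We must turn the tensor into regression data. By (5.11), $D_1D_2D_3\le V\le\min(p,s^2)K_\Gamma q\le n$. Let $\boldsymbol\phi(t)$ be the vector of bump functions of Section S.4 at resolution $D_2\le K_\Gamma$. Put

$$n'=n\log^2n,\qquad H_j(t)=G_j\,\bar\times_2\,\boldsymbol\phi(t)/\sqrt{n'},\qquad F=\sigma\sum_{j\le m}H_j.$$

*Step 1: $F\in\mathcal F$ with probability tending to one.* The mode-2 factor of each spike has a uniformly distributed direction. Hence, with probability tending to one, all mode-2 slices of all spikes satisfy

$$\|(G_j)_{\cdot k\cdot}\|^2\le C\mathcal E\log n/D_2. \tag{S.6}$$

The spikes are independent and symmetric, so we may attach independent signs $e_j$ to them. For fixed vectors $a_j$, Pinelis (1994) gives

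$$\mathbb P\Big\{\Big\|\sum_je_ja_j\Big\|^2>u\sum_j\|a_j\|^2\Big\}\le2e^{-u/2}.$$

It follows that $\max_k\|G_{\cdot k\cdot}\|^2\le Cm\mathcal E\log^2n/D_2$ with probability tending to one. The left side of (S.3) is then at most

$$CK_\Gamma^{2\tau}\sigma^2m\mathcal E/n\le CK_\Gamma^{2\tau}\rho_\Gamma/N\le CL^2/N.$$

This is at most $L^2$ for large $n$. The rank and sparsity constraints hold because $G\in\mathcal T(\mathfrak s_{K_\Gamma})$.

*Step 2: simulating an inverse regression.* Draw $t_l$ uniformly and $\boldsymbol y_l\sim N(0,I_{D_3})$, independently for $l\le n$. Let $\Phi$ have rows $\boldsymbol\phi(t_l)\otimes\boldsymbol y_l$. After sorting the rows by cell, $\Phi$ is block diagonal. With probability tending to one, each cell contains at most $C(n/D_2+\log n)$ points. The usual norm bound for Gaussian matrices then gives

$$\|\Phi\|_{\rm op}^2\le CD_2(n/D_2+D_3+\log n)\le n'$$

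with probability tending to one. On this event, draw an independent $n\times D_1$ standard Gaussian matrix $W$, and let $\boldsymbol x_l^\top$ be the rows of

$$\Phi\,(Y_1)_{(1)}^\top/\sqrt{n'}+(I-\Phi\Phi^\top/n')^{1/2}W.$$

Here $(Y_1)_{(1)}$ is the mode-1 unfolding, with columns ordered as in $\Phi$. Off the event, use arbitrary data.

Given $\Phi$ and $G_1$, the noise in this matrix has independent standard Gaussian entries. Up to total variation $o(1)$, we have therefore produced independent observations from

$$\boldsymbol y\sim N(0,I),\qquad\boldsymbol x=H_1(t)\boldsymbol y+N(0,I). \tag{S.7}$$

*Step 3: reversing the regression.* Compare (S.7) with

$$\boldsymbol x\sim N(0,I),\qquad\boldsymbol y=H_1(t)^\top\boldsymbol x+N(0,I). \tag{S.8}$$

Write $H_1(t)=\theta(t)uv^\top$ with unit vectors $u,v$. Given $t$ and $G_1$, the two laws differ only in the pair $(u^\top\boldsymbol x,v^\top\boldsymbol y)$. Its covariance matrices are

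$$\begin{pmatrix}1+\theta^2&\theta\\\theta&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\theta\\\theta&1+\theta^2\end{pmatrix}.$$

Both have determinant one, and the Kullback–Leibler divergence is $\theta^4/2$. On the event (S.6), $\theta(t)^2\le C\mathcal E/n$. By (S.4), the divergence between the two full samples is then at most

$$C\mathcal E^2/n\le CV/(N^2n)\le C/N^2.$$

By Pinsker's inequality, we may replace (S.7) by (S.8) at a total variation cost of $o(1)$.

*Step 4: adding the other spikes.* Replace each $\boldsymbol y_l$ by $\sigma\{\boldsymbol y_l+\sum_{j\ge2}H_j(t_l)^\top\boldsymbol x_l\}$. Pad the predictors and responses with independent $N(0,1)$ and $N(0,\sigma^2)$ coordinates. Under (S.8), the result is exactly a sample from the Gaussian MVCM with coefficient $F$. Its law depends on the spikes only through $G$.

Apply the assumed estimator. Project each $\widehat F(t)$ onto the Frobenius ball of radius $L$, which does not increase the error when $F\in\mathcal F$. Let $\widehat G$ be $\sqrt{n'}/\sigma$ times the tensor of inner products of $\widehat F$ with the $\phi_k$, restricted to the $D_1\times D_2\times D_3$ block.

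Maximality of $K_\Gamma$ implies $L/\sigma\le n^{O(1)}$. Polynomially many Monte Carlo evaluations therefore compute $\widehat G$ with error $o_P(1)$. By Step 1 and the inequalities of Bessel and Markov,

$$\|\widehat G-G\|^2=O_P(n^{-\delta}\Gamma\log^2n)+o_P(1)=o_P(m\mathcal E).$$

Lemma S.7 now contradicts Conjecture HPC. ∎
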